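# REDUCING THE NUMBER OF COMMODITIES IN UNDIRECTED NETWORKS, FOR ALL CAPACITIES AT ONCE

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many commodities are needed to stand in for a given demand matrix when the capacities are not yet known. For $n$ vertices, $2n\le m\le\binom n2$, and $0<\epsilon\le 1/200$, the answer is
$$\Theta\Big(\min\Big\{\epsilon^{-1}n\sqrt{m\log(n^2/m)},\ n^2\Big\}\Big).$$
Every demand has a reweighted subset of at most this many commodities that preserves the maximum concurrent flow within a factor $1+\epsilon$, on every undirected network with these vertices and at most $m$ edges, under every choice of capacities. The subset is found in randomized polynomial time. Some demands require this many commodities even if new terminal pairs are allowed. Fixing the network in advance reduces the worst-case size of the subset by a factor of at most $\mathcal O(\sqrt{\log n})$.

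Up to logarithmic factors, we also determine the size of the subset for networks of given treewidth, for networks excluding a fixed clique minor $K_h$ with $h\ge7$, and for every fixed approximation factor above 1 that is not an odd integer. In the last case the lower bound assumes the girth conjecture of Erdős. In directed networks, symmetric demands can be reduced, but general demands cannot.

**Key words.** multicommodity flow, concurrent flow, sparsification, shortest path metrics, network design

**AMS subject classifications.** 05C21, 68W20, 68W25, 90C35

## 1. Introduction.

Let $V$ be a set of $n$ vertices. A *demand* $d$ assigns a number $d_j\ge0$ to each unordered pair $j$ of distinct vertices. The pairs with $d_j>0$ are its *commodities*, and $k$ denotes their number. A *network* is a connected simple graph $G$ on $V$, undirected except in Section 4. Given edge capacities $u\ge0$, the *maximum concurrent flow* $\lambda(u,d)$ is the largest $\lambda$ such that $\lambda d_j$ units of every commodity $j$ can be routed simultaneously within the capacities. Two demands $d$ and $d'$ are *$\alpha$-equivalent on $G$* if
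$$\lambda(u,d)/\alpha\ \le\ \lambda(u,d')\ \le\ \alpha\,\lambda(u,d)\qquad\text{for all } u\ge0 .$$
A *sparsifier* of $d$ is a demand whose commodities are among those of $d$.

We want an equivalent sparsifier with as few commodities as possible. A network with $\mathcal O(n)$ edges can carry $\binom n2$ commodities, and the question is how many of them its capacities can tell apart. Throughout, $n$ is sufficiently large, $0<\epsilon\le1$, and the bound $m$ on the number of edges satisfies $2n\le m\le\binom n2$. We put $L:=\log_2(n^2/m)$, so that $L>1$ and $mL\ge n\log_2 n$. The notation $\mathcal O^*()$ suppresses powers of $\log n$. Our algorithms succeed with probability at least $1-1/n$.

| networks | factor | sufficient, for all such networks at once | necessary |
|---|---|---|---|
| at most $m$ edges | $1+\epsilon$ | $\mathcal O(\epsilon^{-1}n\sqrt{mL})$ | $\Omega(\epsilon^{-1}n\sqrt{mL})$; on one network, $\Omega(\epsilon^{-1}n\sqrt m)$ |
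| at most $m$ edges | fixed, in $(2\kappa-1,2\kappa+1)$ | $\mathcal O^*(n\min\{m^{1/(\kappa+1)},n^{1/\kappa}\})$ | $\Omega(n\min\{m^{1/(\kappa+1)},n^{1/\kappa}\})$ |
| treewidth $w$, $5\le w\le n/8$ | $1+\epsilon$ | $\mathcal O^*(\epsilon^{-2}nw)$ | $\Omega(\epsilon^{-2}nw)$ |
| no $K_h$ minor, $h\ge7$ fixed | $1+\epsilon$ | $\mathcal O^*(\epsilon^{-2}n)$ | $\Omega(\epsilon^{-2}n)$ |
| directed, at most $2n$ arcs | any | $n^2$ | $\Omega(n^2)$ |

FIG. 1.1. *Number of commodities in an equivalent sparsifier. Lower bounds assume $\epsilon\le1/200$ and are capped at $\Omega(n^2)$. The second one uses the girth conjecture, which is proved for $\kappa=1,2,3,5$.*

Much effort has gone into removing $k$ from the running time of flow algorithms. Fleischer [11], refining the method of Garg and Könemann [12], does so for maximum multicommodity flow, and obtains $\mathcal O^*(\epsilon^{-2}m(m+k))$ time for concurrent flow. Later improvements include those of Karakostas [17], Madry [22], Haeupler et al. [14], and Chen, Graur, and Sidford [9]. These algorithms are given the capacities. Flow sparsifiers [4] are also given the capacities, and compress the network so as to serve every demand. We hold the demand fixed and vary the network. This is the situation of the designer in [11], who tests many planned networks against given pairwise demands.

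The best general bound we know of comes from the cut sparsifiers of Benczúr and Karger [7] and Batson, Spielman, and Srivastava [6]. Applied to the demand and combined with embeddings into $\ell_1$ [20], they give $\mathcal O(n)$ commodities with factor $\mathcal O(\log n)$. We know of no earlier bound below $n^2$ for factor $1+\epsilon$, even for planar networks.

The closest work is that of Barhum, Goldreich, and Shraibman [5] on estimating the average distance in a metric from a fixed set of pairs. In our terms they treat the uniform demand on the complete network, where a large constant factor $\alpha$ requires $n^{1+\Theta(1/\alpha)}$ pairs. Mendel and Naor [23] obtain a constant factor with $\mathcal O(n)$ pairs for the average squared distance in subsets of a random regular graph. Jambulapati, Lee, Liu, and Sidford [15] reduce any sum of norms on $\mathbf R^m$ to about $\epsilon^{-2}m$ terms. Our problem concerns a sum of distances, each a concave function of $m$ edge lengths, and our lower bound shows that the analogous statement for such sums is false.

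Figure 1.1 summarizes our results. The first row is tight up to a constant factor in all three parameters, for arbitrary demand values. Its upper bound rests on one structural fact (Lemma 2.4). After $\mathcal O(nD)$ commodities are set aside, the others fall into pieces on which *every* metric is a sum of vertex terms and a small remainder. The Euclidean norm of the remainder is $\mathcal O(1/D)$ times the total length of the piece. Random rounding then has Gaussian tails strong enough for a union bound over all networks.

Several ideas are borrowed. Subtracting vertex terms to gain a factor $1/\epsilon$ is the idea behind the sketches for a single cut or quadratic form of Andoni et al. [3], Jambulapati and Sidford [16], and Chu et al. [10]. We extend it to arbitrary metrics, with a decomposition that loses no logarithmic factors. The different treatment of cuts with a small side and cuts with two large sides is in the spirit of Kawarabayashi and Thorup [18]. Section 3 samples within expanders, as do Spielman and Teng [24]. The factor $\sqrt L$ in the lower bound comes from Lupanov's depth-two networks [21].

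Equivalence also covers costs. With nonnegative edge costs $c$ common to all commodities and a budget $B$, the best concurrent flow is the maximum of $\lambda(u',d)$ over $u'\le u$ with $c\cdot u'\le B$, so it is preserved within the same factor. One sparsifier therefore serves for every topology with at most $m$ links, every capacity plan, and every budget. We do not claim a faster algorithm for a single instance with known capacities.

## 2. Networks with $m$ edges.

We allow distinct points of a metric $\rho$ to be at distance zero. For a pair $j=\{x,y\}$ write $\rho_j=\rho(x,y)$. Put $d(\rho)=\sum_j d_j\rho_j$, and $\rho(F)=\sum_{j\in F}\rho_j$ for a set $F$ of pairs. A *metric of $G$* is the shortest path metric $\rho_l$ of some edge lengths $l\ge0$. Let $\mathcal M_m$ be the set of all metrics of networks with at most $m$ edges. Standard duality removes the flows from the problem.

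LEMMA 2.1. *Demands $d$ and $d'$ are $\alpha$-equivalent on $G$ if and only if $d(\rho)/\alpha\le d'(\rho)\le\alpha d(\rho)$ for every metric $\rho$ of $G$.*

*Proof.* Let $U(d)$ be the set of capacity vectors within which all of $d$ can be routed. It is a polyhedron, it is closed under increasing coordinates, and $\min_{u\in U(d)}l\cdot u=d(\rho_l)$ for $l\ge0$. We have $\lambda(u,d')\ge\lambda(u,d)/\alpha$ for all $u$ exactly when $\alpha U(d)\subseteq U(d')$. By separation, this holds exactly when $d'(\rho_l)\le\alpha d(\rho_l)$ for all $l\ge0$. Now exchange $d$ and $d'$. □

The *class* of commodity $j$ is $\lfloor\log_2d_j\rfloor$. Both of our algorithms use the procedure in Figure 2.1, which treats the commodities as the edges of an unweighted graph $F$. They differ in the *cutting rule* that selects edges to set aside. For a vertex set $A$, let $\partial A$ be the set of edges of $F$ with exactly one end in $A$.

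```
Input:  demand d, cutting rule
Output: a set of fixed commodities, and a list of pieces

F ← the graph of all commodities of d
while F has an edge
    if the rule selects a nonempty set of edges of F
        declare these commodities fixed, and delete them from F
    else
        i ← the lowest class present in F
        for each component of F that has an edge of class i
            output a piece P with class i_P = i, the vertices Z_P and
            edges F_P of the component, and its class-i edges K_P
        delete all edges of class i from F
end while
```

FIG. 2.1. *Decomposition of a demand.*

The sets $K_P$ partition the commodities that are not fixed, so there are at most $k$ pieces. For $j\in K_P$ put $\bar d_j=d_j/2^{i_P}\in[1,2)$. The sets $F_P$ may overlap, but the overlap costs only a constant.

LEMMA 2.2. *For every metric $\rho$, we have $\sum_P2^{i_P}\rho(F_P)\le2d(\rho)$.*

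*Proof.* Commodity $j$ belongs to $F_P$ for at most one piece of each class $i$, and only if $2^i\le d_j$. These powers of two sum to at most $2d_j$. □

### 2.1. The upper bound.

For an integer $D\ge1$ we use the following rule.

(a) If some vertex has degree between $1$ and $2D-1$ in $F$, select its edges.

(b) Otherwise, let $N_x$ be a set of $2D$ neighbors of each nonisolated vertex $x$. For each two vertices $x,y$ in a common component $Z$, minimize
$$|\partial A|+D\,|N_x\setminus A|+D\,|N_y\cap A| \tag{2.1}$$
over $A\subseteq Z$. If one of these minima is at most $D^2$, select the corresponding $\partial A$.

Minimizing (2.1) is a minimum cut problem, with a new source joined to $N_x$ and a new sink joined to $N_y$ by edges of capacity $D$. So the procedure takes polynomial time.

LEMMA 2.3. *This rule fixes at most $3nD$ commodities. In each graph $(Z_P,F_P)$, every vertex has degree at least $2D$, and every cut with at least $D$ vertices on each side has more than $D^2/3$ edges.*

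*Proof.* Part (a) is applied at most once per vertex, so it fixes at most $2nD$ commodities.

A set $A$ selected by (b) has $|\partial A|\le D^2$, $|A|\ge D$, and $|Z\setminus A|\ge D$. To count the applications of (b), maintain a partition of $V$, initially $\{V\}$, such that each component of $F$ lies within a cell. When (b) is applied, split the cell containing $Z$ into $A$ and the rest. Both new cells have at least $D$ vertices. Hence there are at most $n/D$ applications, and they fix at most $nD$ commodities.

A piece is output only when the rule selects nothing, which gives the degree bound. Suppose a cut $(A,Z_P\setminus A)$ has at least $D$ vertices on each side and at most $D^2/3$ edges. Then some $x\in A$ and some $y\in Z_P\setminus A$ each meet at most $D/3$ edges of the cut. For this pair (2.1) is at most $D^2$, so (b) applies, a contradiction. □

The next lemma is the main step. It makes no reference to a network.

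LEMMA 2.4. *Let $P$ be a piece and $\rho$ any metric. There are numbers $p_x\ge0$ for $x\in Z_P$, and $g_j$ for $j\in F_P$, such that $\rho_j=p_x+p_y+g_j$ for every $j=\{x,y\}\in F_P$, and*
$$\sum_xp_x\le\frac{\rho(F_P)}D,\qquad\|g\|_2\le\frac{4\rho(F_P)}D .$$

*Proof.* The case $\rho(F_P)=0$ is trivial, so scale to make $\rho(F_P)=1$. We work in the graph $(Z_P,F_P)$. It has more than $2D$ vertices, so the edges at some vertex $c$ have total length less than $1/D$. At least $D$ neighbors of $c$ are then within distance $1/D^2$ of it.

Put $r_x=\rho(c,x)$ and $A_\theta=\{x\in Z_P:r_x>\theta\}$. By the triangle inequality,
$$\int_0^\infty|\partial A_\theta|\,d\theta=\sum_{\{x,y\}\in F_P}|r_x-r_y|\le1. \tag{2.2}$$
Let $\theta_0=5/D^2$. If $|A_{\theta_0}|\ge D$, then for every $\theta\in[1/D^2,\theta_0]$ both $A_\theta$ and its complement have at least $D$ vertices. By Lemma 2.3 the integral would be at least $4/3$. Hence $|A_\theta|<D$ for all $\theta\ge\theta_0$, and for these $\theta$ the degree bound gives $|\partial A_\theta|\ge D|A_\theta|$. Define $p_x=\max\{r_x-\theta_0,0\}$. By (2.2),
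$$\sum_xp_x=\int_{\theta_0}^\infty|A_\theta|\,d\theta\le\frac1D .$$

For $j=\{x,y\}$ we have $|p_x-p_y|\le\rho_j\le p_x+p_y+2\theta_0$. Thus $g_j:=\rho_j-p_x-p_y$ satisfies
$$-2\min\{p_x,p_y\}\le g_j\le\min\{2\theta_0,\rho_j\},$$
and so $g_j^2\le4p_xp_y+2\theta_0\rho_j$. Each pair occurs at most once in $F_P$. Therefore
$$\|g\|_2^2\le2\Big(\sum_xp_x\Big)^2+2\theta_0\le\frac{12}{D^2}.\qquad\square$$

The number of edges enters only through a count of metrics. We use the theorem of Althöfer et al. [2]: for each integer $\kappa\ge1$, a graph with $a$ vertices and nonnegative lengths has a *$(2\kappa-1)$-spanner* with $\mathcal O(a^{1+1/\kappa})$ edges. This is a spanning subgraph in which distances grow by a factor of at most $2\kappa-1$.

LEMMA 2.5. *Let $\delta=\sqrt m/n$. There is a set $\mathcal N$ of $2^{\mathcal O(mL)}$ metrics such that for every $\rho\in\mathcal M_m$, some $\hat\rho\in\mathcal N$ satisfies $|\hat\rho_j-\rho_j|\le\delta\rho_j+n^{-3}$ for all pairs $j$ with $\rho_j\le1$.*

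*Proof.* Cap the edge lengths at 1, and round them down to multiples of $n^{-4}$. No distance increases. A distance that was at most 1 decreases by at most $n^{-3}$, since a simple path either contains a capped edge or loses at most $n^{-4}$ per edge. There are $n^{\mathcal O(m)}$ possible outcomes. This suffices if $m\le n^{5/3}$, because then $L=\Omega(\log n)$.

If $m>n^{5/3}$, we round further. Delete every edge that is longer than the distance between its ends, and let $S$ be a 3-spanner of what remains. For a remaining edge $e$ of length $l(e)$, the distance $s(e)$ in $S$ between its ends lies in $[l(e),3l(e)]$. Round $l(e)$ up to the nearest number of the form $(1+\delta)^{-t}s(e)$, where $t$ is an integer with $0\le t=\mathcal O(1/\delta)$. Distances grow by a factor of at most $1+\delta$.

The outcome is determined by three items: its edge set, which takes $\mathcal O(mL)$ bits; the spanner with its lengths, which takes $\mathcal O(n^{3/2}\log n)=\mathcal O(m)$ bits; and the exponents $t$, which take $\mathcal O(mL)$ bits since $1/\delta=2^{L/2}$. □

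One *round* of our algorithm runs Figure 2.1 and keeps the fixed commodities unchanged. For every other commodity it sets $d'_j=(1+\xi_j)d_j$, where the $\xi_j$ are independent uniform signs.

LEMMA 2.6. *Let $D\le n$. With probability at least $1-n^{-2}$, a round satisfies*
$$|d'(\rho)-d(\rho)|\le\mathcal O(\sqrt{mL}/D)\,d(\rho)\qquad\text{for all }\rho\in\mathcal M_m .$$

*Proof.* Put $X_P(\rho)=\sum_{j\in K_P}\xi_j\bar d_j\rho_j$, so that $d'(\rho)-d(\rho)=\sum_P2^{i_P}X_P(\rho)$. By Lemma 2.2, it suffices to show that each piece, with probability at least $1-n^{-4}$, satisfies
$$|X_P(\rho)|\le\mathcal O(\sqrt{mL}/D)\,\rho(F_P) \tag{2.3}$$
for all $\rho\in\mathcal M_m$.

We first prove (2.3) for the members of $\mathcal N$. For each $\hat\rho\in\mathcal N$, fix $p$ and $g$ as in Lemma 2.4. Then
$$X_P(\hat\rho)=\sum_xp_x\sum_{j\in K_P:\,x\in j}\xi_j\bar d_j\ +\ \sum_{j\in K_P}\xi_j\bar d_jg_j .$$
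Hoeffding's inequality says that $|\sum_j\xi_jv_j|>t\|v\|_2$ has probability at most $2e^{-t^2/2}$. Take a union bound over the vertices and over $\mathcal N$. With the required probability, every inner sum is $\mathcal O(\sqrt{n\log n})=\mathcal O(\sqrt{mL})$ in absolute value, and for every $\hat\rho$ the last sum is $\mathcal O(\sqrt{mL}\,\|g\|_2)$. Lemma 2.4 now gives (2.3) on $\mathcal N$.

Next let $\rho\in\mathcal M_m$. If $\rho(F_P)=0$ there is nothing to prove. Otherwise scale so that $\rho(F_P)=1$, and take $\hat\rho$ from Lemma 2.5. Then $\sum_{j\in F_P}|\hat\rho_j-\rho_j|\le\delta+1/n\le2\delta$. Hence $\hat\rho(F_P)\le3$, and $|X_P(\rho)-X_P(\hat\rho)|\le4\delta\le4\sqrt m/D$. So (2.3) holds for $\rho$. □

THEOREM 2.7. *Given $d$, $m$, and $\epsilon$, one can find in randomized polynomial time a sparsifier with $\mathcal O(\epsilon^{-1}n\sqrt{mL})$ commodities that is $(1+\epsilon)$-equivalent to $d$ on every undirected network on $V$ with at most $m$ edges.*

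*Proof.* Let $k_0=C\epsilon^{-1}n\sqrt{mL}$ for a large constant $C$. While the current number $k$ of commodities exceeds $k_0$, perform a round with $D=\lfloor k/(6n)\rfloor$. By Lemma 2.3 at least $k/2$ commodities are not fixed. So at least $k/8$ disappear, except with probability $e^{-\Omega(k)}$.

With probability at least $1-1/n$, this event and that of Lemma 2.6 occur in every round, and there are $\mathcal O(\log n)$ rounds. The relative error of a round is $\mathcal O(n\sqrt{mL}/k)$. These errors are dominated by a geometric series with sum $\mathcal O(n\sqrt{mL}/k_0)$, which is at most $\epsilon/2$ when $C$ is large. The final demand $d'$ therefore satisfies
$$(1-\epsilon/2)\,d(\rho)\le d'(\rho)\le e^{\epsilon/2}d(\rho)\qquad\text{for all }\rho\in\mathcal M_m .$$
Lemma 2.1 completes the proof. □

### 2.2. A matching lower bound.

The hard demand consists of disjoint complete bipartite blocks. A network can spend nearly all of its edges on examining one block. The following lemma shows that it needs only one bit for each pair of groups of terminals in that block.

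LEMMA 2.8. *Let $M$ be a real $a\times a$ matrix with at least $a^2/4$ entries of absolute value at least 1. Partition its rows into groups $I$ of size $b_1$, and its columns into groups $J$ of size $b_2$. There are signs $\sigma_x,\tau_y,\omega_{IJ}\in\{-1,1\}$ with*
$$\sum_{I,J}\omega_{IJ}\sum_{x\in I,\,y\in J}M_{xy}\sigma_x\tau_y\ \ge\ \frac{a^2}{12\sqrt{b_1b_2}} .$$

*Proof.* Choose $\sigma$ and $\tau$ uniformly at random. Let $Y$ be the inner sum for a pair $I,J$, and let $z\le b_1b_2$ count the entries of absolute value at least 1 in that submatrix. Then $\mathbf EY^2\ge z$.

Apply the inequality $\mathbf E(\sum_i\xi_iv_i)^4\le3\|v\|_2^4$ to $\sigma$, and then, after Cauchy–Schwarz, to $\tau$. This gives $\mathbf EY^4\le9(\mathbf EY^2)^2$. By Hölder's inequality,
$$\mathbf E|Y|\ge\frac{(\mathbf EY^2)^{1/2}}3\ge\frac{\sqrt z}3\ge\frac z{3\sqrt{b_1b_2}} .$$
Sum over $I,J$, fix $\sigma$ and $\tau$ attaining at least the expectation, and let $\omega_{IJ}$ be the sign of the corresponding $Y$. □

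THEOREM 2.9. *Let $\epsilon\le1/200$. There is a demand $d$ such that every demand that is $(1+\epsilon)$-equivalent to $d$ on all networks with at most $m$ edges has $\Omega(\min\{\epsilon^{-1}n\sqrt{mL},n^2\})$ commodities, whether or not it is a sparsifier of $d$. Moreover, any encoding of demands that determines all values $\lambda(u,\cdot)$ on these networks within a factor $1+\epsilon$ needs this many bits in the worst case.*

*Proof.* Put $q=\lfloor\sqrt{mL}/20\rfloor$ and $s=\lceil L/8\rceil$. Since $L\le2^{3L/4}$ and $\sqrt m\,2^{L/2}=n$, we have $q2^s\le n/10$, and hence $q\le n/20$.

We first realize an arbitrary $2q\times2q$ sign matrix $B$ by a small *core* graph, following Lupanov [21]. The core has a left vertex for each row and a right vertex for each column. Divide the columns into $\lceil2q/s\rceil$ strips of at most $s$ columns. For each strip and each sign vector $v$ on that strip, create a middle vertex, joined to each column $y$ of the strip by an edge of length $2+v_y$. In each strip, join each row to the middle vertex that agrees with it, by an edge of length 2. Finally, join all rows to a hub by edges of length 2.

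The core is connected. It has at most $4q+2q2^s+1\le n/2$ vertices, and its number of edges is at most
$$4q^2/s+2q+2q2^s+2q\ \le\ 0.08m+0.4n\ \le\ m/2 .$$
Row $x$ and column $y$ are joined by a unique path of two edges, of length $4+B_{xy}$. Any other path between them has at least four edges, the first of length 2, so its length is at least 5. Their distance is therefore $4+B_{xy}$. Distinct rows are at distance exactly 4.

Now put
$$b=\min\{\lfloor1/(200\epsilon)\rfloor,\lfloor n/(4q)\rfloor\},\qquad a=qb,\qquad t=\lfloor n/(4a)\rfloor .$$
Choose $t$ disjoint blocks in $V$, each with $a$ left and $a$ right terminals. Let $d$ be 1 on every left–right pair within a block, and 0 elsewhere. It has $ta^2\ge na/8$ commodities, which is of the order claimed. At least $n/2$ vertices are not terminals.

Let $d'$ be $(1+3\epsilon)$-equivalent to $d$ on all networks with at most $m$ edges. The metric that is 1 across a given cut and 0 elsewhere is a metric of a tree on $V$. Applying Lemma 2.1 to cuts that split no block shows that every commodity of $d'$ lies within a block.

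Suppose that in some block the left–right matrix $M$ of $d-d'$ has at least $a^2/4$ entries of absolute value at least 1. Apply Lemma 2.8 with $b_1=b_2=b$. On the nonterminal vertices, build the core for the matrix with rows $(I,\sigma)$, columns $(J,\tau)$, and entries $\omega_{IJ}\sigma\tau$, where $\sigma,\tau\in\{-1,1\}$. Attach the remaining vertices by edges of length zero: each left terminal $x\in I$ of the block to $(I,\sigma_x)$, each right terminal $y\in J$ to $(J,\tau_y)$, and all others to the hub. This network has at most $m/2+n\le m$ edges. Let $\rho^+$ be its metric, and let $\rho^-$ be the metric obtained by attaching each $x$ to $(I,-\sigma_x)$ instead.

The two metrics agree on pairs within any other block, and on pairs within one side of the chosen block. On its left–right pairs they equal $4\pm\omega_{IJ}\sigma_x\tau_y$. Hence
$$(d-d')(\rho^+)-(d-d')(\rho^-)\ \ge\ \frac{a^2}{6b}\ >\ 30\epsilon a^2 .$$
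But equivalence gives $|(d-d')(\rho^\pm)|\le3\epsilon\,d(\rho^\pm)\le15\epsilon a^2$, a contradiction. So $d'$ is positive on more than three quarters of the commodities of $d$.

For the last claim, the Gilbert–Varshamov bound gives $2^{\Omega(a^2)}$ zero–one matrices of order $a$, any two differing in at least $a^2/4$ entries. Choosing one for each block gives $2^{\Omega(ta^2)}$ demands. The argument above shows that no two of them are $(1+3\epsilon)$-equivalent. Since $(1+\epsilon)^2\le1+3\epsilon$, no two can share an encoding. □

### 2.3. A single known network.

The preceding proof chooses the network after seeing $d'$. Most of the bound survives when only the capacities vary.

LEMMA 2.10. *Let $a=q_1b_1=q_2b_2\le n/16$, where $q_1,q_2,b_1,b_2$ are positive integers and $\sqrt{b_1b_2}\le1/(200\epsilon)$. There is a network with at most $4q_1q_2+5n/4$ edges, and a demand, such that every sparsifier that is $(1+\epsilon)$-equivalent on this network has $\Omega(na)$ commodities. If $b_1=1$, the network has treewidth at most $2q_2+3$.*

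*Proof.* Take $t=\lfloor n/(16a)\rfloor$ blocks with unit demands as before. In each block, divide the left terminals into $q_1$ groups $I$ of size $b_1$, and the right terminals into $q_2$ groups $J$ of size $b_2$. All blocks share one core, the complete bipartite graph on the vertices $(I,\pm1)$ and $(J,\pm1)$. Join each terminal to the two core vertices of its group, and join a hub to every other vertex of $V$. This gives the stated number of edges. If $b_1=1$, deleting the hub and the $2q_2$ right core vertices leaves copies of $K_{2,t}$ and isolated vertices, which gives the treewidth bound.

Suppose a sparsifier $d'$ omits a quarter of the commodities of some block. Apply Lemma 2.8 to $d-d'$ on that block. Give the core edge from $(I,\sigma)$ to $(J,\tau)$ length $2+\omega_{IJ}\sigma\tau$. Give length zero to the edges from the terminals $x\in I$ and $y\in J$ of this block to $(I,\sigma_x)$ and $(J,\tau_y)$, and to the hub edges of the terminals of all other blocks. Give every remaining edge length 3.

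The commodities of this block now have length $2+\omega_{IJ}\sigma_x\tau_y$, and all others have length zero. Negating every $\omega_{IJ}$ gives a second metric. The values of $(d-d')(\rho)$ on these two metrics differ by at least $a^2/(6\sqrt{b_1b_2})>6\epsilon a^2$. Since $d(\rho)\le3a^2$ for both, $d'$ is not $(1+\epsilon)$-equivalent to $d$. □

COROLLARY 2.11. *For $\epsilon\le1/200$ there is one network with at most $m$ edges, and a demand, for which every $(1+\epsilon)$-equivalent sparsifier has $\Omega(\min\{\epsilon^{-1}n\sqrt m,n^2\})$ commodities.*

*Proof.* Take $q_1=q_2=\lfloor\sqrt m/16\rfloor$ and $b_1=b_2=\min\{\lfloor1/(200\epsilon)\rfloor,\lfloor n/(16q_1)\rfloor\}$. □

We do not know whether the remaining factor $\sqrt L$ can always be saved when the network is known.

## 3. Larger factors and restricted networks.

To go below $n\sqrt m$ we must relax the factor or restrict the networks. In both cases the gain comes from shorter descriptions of the distances within a set of vertices.

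Let $\mathcal M$ be a family of metrics on $V$ that is closed under scaling, and let $\Gamma\ge\ln n$. Call $\mathcal M$ *$(\alpha,\Gamma)$-compressible* if, for each $A\subseteq V$ and each $\rho\in\mathcal M$ that is at most 1 on $A$, there is a function $\hat\rho$ on the pairs in $A$ with two properties:

1. $\rho_j\le\hat\rho_j\le\alpha\rho_j$ for all pairs $j$ in $A$.
2. For each $\delta\in[1/n,1]$, some string of at most $\Gamma|A|/\delta$ bits determines every $\hat\rho_j$ to within $\delta\rho_j+n^{-3}$. The decoding may depend on $A$ and $\delta$, but not on $\rho$.

Repeated rounds would compound the factor $\alpha$, so here each commodity is sampled only once. Put $\beta=c\epsilon/\log^5n$ for a small constant $c$, and $\Delta_0=\Gamma/\beta^2$. The algorithm works in *stages*. Let $k$ be the number of commodities not yet handled, and let $\Delta=\lceil k/n\rceil$. If $\Delta\le\Delta_0$, keep them all and stop. Otherwise do the following.

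1. Split the vertices into at most $3n$ copies in total, so that each copy is an end of at most $\Delta$ of these commodities. Metrics extend to the copies by placing copies of one vertex at distance zero.
2. Run Figure 2.1 on these commodities, with the rule below.
3. Keep each commodity that is not fixed independently with probability $\pi=\Delta_0/\Delta$, and divide its demand by $\pi$ if it is kept. Pass the fixed commodities unchanged to the next stage.

We may assume $\beta\ge1/n$, since otherwise the algorithm stops at once.

The rule uses the theorem of Leighton and Rao [19]. In a connected graph $(Z,F)$ with at least two vertices, their polynomial algorithm finds a nonempty set $A$ with $|A|\le|Z|/2$ such that, for every metric $\rho$,
$$\frac{|\partial A|}{|A|\,|Z\setminus A|}\sum_{\{x,y\}\subseteq Z}\rho(x,y)\ \le\ \mathcal O(\log|Z|)\,\rho(F).$$
Run it on each component, and select $\partial A$ if $|\partial A|\le D|A|$, where $D=k/(6n\log_2 3n)$.

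Charge each selected cut to the vertices of $A$. A vertex pays at most $D$ each time, and the size of its component is at least halved. So at most $k/2$ commodities are fixed, and there are $\mathcal O(\log n)$ stages. In a piece, the cut found has $|\partial A|/(|A||Z_P\setminus A|)>D/|Z_P|$. By averaging, every metric $\rho$ has a center $z\in Z_P$ with
$$R:=\sum_{x\in Z_P}\rho(z,x)\ \le\ \mathcal O\Big(\frac{\log^2n}{\Delta}\Big)\rho(F_P). \tag{3.1}$$

The pieces do not depend on the random choices. For $j\in K_P$, let $\zeta_j=\bar d_j(1/\pi-1)$ if $j$ is kept, and $\zeta_j=-\bar d_j$ otherwise.

LEMMA 3.1. *Let $\mathcal M$ be $(\alpha,\Gamma)$-compressible and let $P$ be a piece. With probability at least $1-n^{-4}$, for every $\rho\in\mathcal M$ there are numbers $\tilde\rho_j\in[\rho_j,\alpha\rho_j]$, $j\in K_P$, with*
$$\Big|\sum_{j\in K_P}\zeta_j\tilde\rho_j\Big|\le\mathcal O(\beta\log^4n)\,\rho(F_P).$$

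*Proof.* The $\zeta_j$ are independent, with mean zero, variance at most $4/\pi$, and absolute value at most $2/\pi$. By Bernstein's inequality, for a fixed vector $v$ and any $E>0$,
$$\Big|\sum_j\zeta_jv_j\Big|=\mathcal O\Big(\sqrt{E\|v\|_2^2/\pi}+E\|v\|_\infty/\pi\Big) \tag{3.2}$$
except with probability $2e^{-E}$. Recall that $1/\pi=\beta^2\Delta/\Gamma$. By (3.2) and the Chernoff bound, except with probability $n^{-5}$, every $x\in Z_P$ satisfies
$$\Big|\sum_{j\ni x}\zeta_j\Big|=\mathcal O(\beta\Delta),\qquad\sum_{j\ni x}|\zeta_j|=\mathcal O(\Delta). \tag{3.3}$$

Given $\rho$, take $z$ as in (3.1) and put $r_x=\rho(z,x)$. The case $R=0$ is trivial, so scale to make $R=1$. All distances in $Z_P$ are then at most 1. Order $Z_P$ by decreasing $r_x$, and let $A_\ell$ consist of the first $2^\ell$ vertices, or of all vertices if there are fewer. The *level* of $j=\{x,y\}$ is the least $\ell$ with $x,y\in A_\ell$. At level $\ell$ we have $\min\{r_x,r_y\}\le2^{1-\ell}$.

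For $j$ of level $\ell$, take $\hat\rho_j$ from the function that compressibility provides for the original vertices of $A_\ell$. Define
$$\tilde\rho_j=\min\{\hat\rho_j,\ r_x+r_y\},\qquad g_j=r_x+r_y-\tilde\rho_j .$$
Then $\tilde\rho_j\in[\rho_j,\alpha\rho_j]$, and $0\le g_j\le2\min\{r_x,r_y\}\le2^{2-\ell}$. By (3.3), the terms $r_x+r_y$ contribute $\mathcal O(\beta\Delta)$ to $\sum_j\zeta_j\tilde\rho_j$. It remains to bound the contribution of $g$.

Fix a level $\ell$, and restrict all vectors to its commodities. Let $T=\lfloor\log_2(1/\beta)\rfloor$. For $1\le t\le T$, record the ordered list $A_\ell$, its values $r_x$ to within $n^{-3}$, and the string for $\delta=2^{-t}$. This record has $\mathcal O(2^{\ell+t}\Gamma)$ bits. From it, estimate $r_x+r_y-\hat\rho_j$, and let $g^t_j$ be the point of $[0,2^{2-\ell}]$ nearest to the estimate. Put $g^0=0$. For $0\le t\le T$,
$$|g^t_j-g_j|\le2^{-t}(r_x+r_y)+3n^{-3}. \tag{3.4}$$

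Degrees are at most $\Delta$, so (3.4) gives $\|g^t-g\|_1=\mathcal O(2^{-t}\Delta)$. Hence $v=g^t-g^{t-1}$ satisfies
$$\|v\|_\infty\le2^{2-\ell},\qquad\|v\|_2^2=\mathcal O(2^{-\ell-t}\Delta).$$
As $\rho$ varies, $v$ takes at most $\exp(\mathcal O(2^{\ell+t}\Gamma))$ values. Apply (3.2) to all of them, for all $\ell$ and $t$, with $E$ a large constant times $2^{\ell+t}\Gamma$. Except with probability $n^{-5}$, each satisfies
$$\Big|\sum_j\zeta_jv_j\Big|=\mathcal O(\beta\Delta+2^t\beta^2\Delta)=\mathcal O(\beta\Delta).$$
By (3.3) and (3.4), the remainder $g-g^T$ also contributes $\mathcal O(\beta\Delta)$. Summing over $\ell$ and $t$ gives $|\sum_j\zeta_j\tilde\rho_j|=\mathcal O(\beta\Delta\log^2n)R$, and (3.1) finishes the proof. □

THEOREM 3.2. *Let $\mathcal M$ be $(\alpha,\Gamma)$-compressible. Given $d$, $\Gamma$, and $\epsilon$, one can find in randomized polynomial time a sparsifier with $\mathcal O^*(\epsilon^{-2}n\Gamma)$ commodities that is $\alpha(1+\epsilon)$-equivalent to $d$ on every network whose metrics all belong to $\mathcal M$.*

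*Proof.* Each stage keeps at most $n\Delta_0$ commodities in expectation, and at most $n\Delta_0$ are kept at the end. The Chernoff bound gives the size.

Suppose the event of Lemma 3.1 occurs for all pieces, of which there are at most $\binom n2$. Given $\rho\in\mathcal M$, take $\tilde\rho$ from that lemma, with $\tilde\rho_j=\rho_j$ for the commodities kept at the end. Applying Lemma 2.2 to each stage gives
$$|d'(\tilde\rho)-d(\tilde\rho)|\le\mathcal O(\beta\log^5n)\,d(\rho)\le\tfrac\epsilon2\,d(\rho).$$
Therefore $d'(\rho)\le d'(\tilde\rho)\le(\alpha+\epsilon/2)d(\rho)$, and $\alpha d'(\rho)\ge d'(\tilde\rho)\ge(1-\epsilon/2)d(\rho)$. Now apply Lemma 2.1. □

### 3.1. Larger factors.

For an integer $\kappa\ge1$, put $\Phi=\min\{m^{1/(\kappa+1)},n^{1/\kappa}\}$.

COROLLARY 3.3. *Every demand has a sparsifier with $\mathcal O^*(\epsilon^{-2}n\Phi)$ commodities that is $(2\kappa-1)(1+\epsilon)$-equivalent to it on all undirected networks with at most $m$ edges.*

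*Proof.* We show that $\mathcal M_m$ is $(2\kappa-1,\mathcal O(\Phi\log n))$-compressible. If $|A|\ge m^{\kappa/(\kappa+1)}$, let $\hat\rho=\rho$, and write down the network with its lengths capped at 1 and rounded to multiples of $n^{-4}$. Otherwise let $\hat\rho$ be the metric of a $(2\kappa-1)$-spanner of the complete graph on $A$ with lengths $\rho$, and write down the spanner in the same way. In both cases we list $\mathcal O(\min\{m,|A|^{1+1/\kappa}\})=\mathcal O(\Phi|A|)$ edges, with $\mathcal O(\log n)$ bits each. □

One special case concerns capacities rather than demands. Take the complete network, with $u=d$ and then with $u=d'$. It follows that every capacitated graph has a reweighted subgraph with $\mathcal O^*(\epsilon^{-2}n^{1+1/\kappa})$ edges such that each graph routes in the other with congestion at most $(2\kappa-1)(1+\epsilon)$.

The *girth conjecture* for $\kappa$ states that for all large $a$ there is a graph with $a$ vertices, $\Omega(a^{1+1/\kappa})$ edges, and no cycle of length less than $2\kappa+2$. Complete bipartite graphs prove it for $\kappa=1$, projective planes for $\kappa=2$, and the graphs of Benson [8] for $\kappa=3,5$.

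THEOREM 3.4. *Fix $\kappa$ and $\alpha<2\kappa+1$, and assume the girth conjecture for $\kappa$. There is a network with at most $m$ edges, and a demand, for which every $\alpha$-equivalent sparsifier has $\Omega(n\Phi)$ commodities.*

*Proof.* Let $a=\lfloor\min\{n/8,(m/4)^{\kappa/(\kappa+1)}\}\rfloor$. Take a core $Q$ with $a$ vertices, girth at least $2\kappa+2$, and $\mu$ edges, where $\Omega(a^{1+1/\kappa})\le\mu\le m/4$. Form $\lfloor n/(8a)\rfloor$ blocks. Each is a copy of the vertex set of $Q$, with a unit demand for each edge of $Q$. Join each terminal to its original in $Q$, and join a hub to every other vertex. The network has at most $m/4+9n/8\le m$ edges, and the demand has $\Omega(n\Phi)$ commodities.

Put $\gamma=2\kappa+1$. Suppose that in some block an $\alpha$-equivalent sparsifier keeps a set $Y$ of at most $\eta\mu$ commodities, with total demand $W$. Give length zero to the edges from this block to $Q$, and to the hub edges of the other blocks. Give all other edges outside $Q$ length $\gamma$. If each edge of $Q$ has length 1 or $\gamma$, then by the girth bound it is a shortest path between its ends.

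Length 1 on $Y$ and $\gamma$ elsewhere in $Q$ gives $\alpha W\ge\gamma(1-\eta)\mu$. The opposite choice gives $\gamma W\le\alpha(1+\gamma\eta)\mu$. Hence
$$\alpha^2\ge\gamma^2\,\frac{1-\eta}{1+\gamma\eta},$$
which is false for a small enough constant $\eta>0$. So the sparsifier keeps a constant fraction of every block. □

### 3.2. Treewidth and excluded minors.

For these networks, distance labels supply the short descriptions.

COROLLARY 3.5. *Every demand has a sparsifier with $\mathcal O^*(\epsilon^{-2}nw)$ commodities that is $(1+\epsilon)$-equivalent to it on all networks of treewidth at most $w$. For fixed $h$, the same holds with $\mathcal O^*(\epsilon^{-2}n)$ commodities for all networks with no $K_h$ minor, and in particular for all planar networks.*

*For $5\le w\le n/8$ and $\epsilon\le1/200$, there is a network of treewidth at most $w$, and a demand, for which every $(1+\epsilon)$-equivalent sparsifier has $\Omega(\min\{\epsilon^{-2}nw,n^2\})$ commodities.*

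*Proof.* For treewidth we use separator labels, as in [13]. Recursively remove from each component at most $w+1$ vertices so that the remaining components have at most half its size. For each $x\in A$, list the $\mathcal O(w\log n)$ separator vertices $z$ of the components that contained $x$, together with $\min\{1,\rho(x,z)\}$ to within $n^{-4}$. The first separator that meets a shortest path from $x$ to $y$ appears in both lists. So the minimum, over common entries, of the sum of the two listed values is within $2n^{-4}$ of $\rho(x,y)$. The family is thus $(1,\mathcal O(w\log^2n))$-compressible.

For excluded minors we use the theorem of Abraham and Gavoille [1]. For fixed $h$, an $n$-vertex graph with no $K_h$ minor and polynomially bounded positive integer lengths has vertex labels of $\mathcal O(\delta^{-1}\log^2n)$ bits, such that any two labels determine the corresponding distance within a factor $1+\delta$. Cap the lengths at 1 and round them up to positive multiples of $n^{-5}$. Distances in $A$ change by at most $n^{-4}$. Listing the labels of the vertices of $A$ shows that the family is $(1,\mathcal O(\log^2n))$-compressible. Theorem 3.2 now gives both upper bounds.

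For the lower bound, apply Lemma 2.10 with
$$q_2=\lfloor(w-3)/2\rfloor,\qquad b_2=\min\{\lfloor(200\epsilon)^{-2}\rfloor,\lfloor n/(16q_2)\rfloor\},\qquad b_1=1,\qquad q_1=q_2b_2 .\qquad\square$$

A network of treewidth 5 has no $K_7$ minor. The bound for excluded minors is therefore tight up to logarithmic factors for every fixed $h\ge7$.

## 4. Directed networks.

In a directed network the commodities are ordered pairs. Equivalence and sparsifiers are defined as before. Here sparsity of the network is no help for general demands.

THEOREM 4.1. *There is a directed network with at most $2n$ arcs, and a demand with $\Omega(n^2)$ commodities, such that no sparsifier omitting a commodity is $\alpha$-equivalent to it for any finite $\alpha$.*

*Proof.* Take $t=\lfloor(n-2)/2\rfloor$ sources, $t$ sinks, and two hubs $z_1,z_2$. Include an arc from each source to each hub, and from each hub to each sink. Every source–sink pair has unit demand. Suppose $d'$ omits $(x,y)$. Give capacity 0 to $(x,z_1)$ and $(z_2,y)$, and capacity 1 to all other arcs. Then $(x,y)$ is the only source–sink pair with no path of positive capacity, so $\lambda(u,d)=0<\lambda(u,d')$. □

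A demand is *symmetric* if $d_{(x,y)}=d_{(y,x)}$ for all $x,y$. For such demands the method of Section 2 applies, with no symmetry assumed of the network or its capacities.

THEOREM 4.2. *Given a symmetric demand, $m$, and $\epsilon$, one can find in randomized polynomial time a symmetric sparsifier with $\mathcal O(\epsilon^{-1}n\sqrt{m\log n})$ commodities that is $(1+\epsilon)$-equivalent to it on every strongly connected directed network on $V$ with at most $m$ arcs.*

*Proof.* Lemma 2.1 holds with the same proof for directed distances. For a symmetric demand, the weighted sum of directed distances equals the weighted sum, over unordered pairs, of the round-trip distances
$$\rho(x,y)=\mathrm{dist}_l(x,y)+\mathrm{dist}_l(y,x).$$
These form a metric, so Lemmas 2.2–2.4 apply.

In place of Lemma 2.5, cap the arc lengths at 1 and round them down to multiples of $n^{-4}$. This gives $n^{\mathcal O(m)}$ round-trip metrics, and changes each round-trip distance that was at most 1 by at most $2n^{-3}$. The proofs of Lemma 2.6 and Theorem 2.7 now apply with $m\log n$ in place of $mL$. □
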